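# Distribution-Independent SQ Learning at Constant Tolerance Reduces to Regression on Unsupervised Features

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of statistical-query learning lies beyond a linear model whose features may be fitted to unlabeled data? We determine the worst-case cost of such a model, up to logarithmic factors in the exponent. Suppose a class has a distribution-independent learner with $m$ queries of tolerance $\tau$. At any fixed accuracy, label-free queries then produce $m^{\widetilde O(1/\tau)}$ random features whose span approximates any given target in $L^2$. The same holds for Boolean functions of a fixed number of concepts. These functions are therefore agnostically learnable with $m^{\widetilde O(1/\tau)}$ queries of tolerance $\exp(-\widetilde O(1/\tau))$. The reduction is black-box and independent of the domain size. At constant tolerance and accuracy, its overhead is polynomial. For small $\tau$ and $m\ge\operatorname{poly}(1/\tau)$, we prove an $m^{\Omega(1/\tau)}$ lower bound on both the number of features and the agnostic SQ complexity.

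**Keywords:** Statistical queries, distribution-independent learning, agnostic learning, dimension complexity, random features

## 1. Introduction

When a statistical-query learner outperforms every linear model, does it need the labels to find its representation? Feldman et al. (2026) asked whether $m$ queries of tolerance $\tau$, sufficient under every marginal, force a fixed feature space of dimension $O(m/\tau^2)$. Patel (2026) and Mausberg (2026) showed that they do not. Mausberg's classes need dimension $2^{\Omega(m)}$ at constant tolerance, even for random and approximate representations. Barzilai (2026) and Chen et al. (2026) gave separations for gradient methods. These lower bounds concern features chosen before the marginal is known.

We show that unlabeled statistics remove the exponential dependence on $m$. Any distribution-independent learner can be run without labels to generate $m^{\widetilde O(1/\tau)}$ features that approximate its class. The exponent is optimal up to logarithmic factors. At constant tolerance and accuracy, every such learner can thus be replaced, with polynomial overhead, by unsupervised feature construction followed by convex regression. The replacement also tolerates arbitrary label noise and learns Boolean combinations of concepts.

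Two general bounds were available. Enumerating a learner's response tree gives $\lceil1/\tau\rceil^m$ features (Mausberg, 2026, Proposition 13), and similarly gives an agnostic SQ learner (Hopkins et al., 2022). Alternatively, the class has VC dimension $O(\tau^{-2}\log m)$, so under each marginal it has a cover of size $m^{O(1/\tau^2)}$ at fixed accuracy. Small covers alone do not make a class SQ learnable (Feldman, 2017). Our features are found by queries, and their exponent is quadratically smaller than that of the cover bound. For halfspaces with margin of order $\tau$, the exponent $\widetilde O(1/\tau)$ was known from polynomial approximation (Shalev-Shwartz et al., 2011). We obtain it with no margin and no given embedding.

### 1.1. Proof overview

Run the learner as though the labels were fair coins. Its queries must distinguish this reference from every realizable distribution, as in Feldman (2017). Exponential weights combine them into a function $W$ that exceeds its own mean by $\Omega(\tau)$ on almost all points of one color. This is a relaxation of the monochromatic rectangles used by Hatami et al. (2022) and Mausberg (2026): the label is determined where $W$ is small.

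Now take any function $u$ correlated with the target. If $u$ has substantial energy where $W$ is small, a polynomial in $W$ cuts that part away. Otherwise we reweight the marginal by $W$ and divide $u$ by $W$. Either operation increases the normalized correlation, unless the discarded part already correlates with a simpler target. An increase by a factor $e^g$ costs degree $\widetilde O(g/\tau)$. Correlation cannot exceed one, so $u$ must correlate with a product of $\widetilde O(1/\tau)$ queries. These products are the features.

The reweighting is a density increment, in the spirit of Komlós's argument for finding one regular pair (see Komlós and Simonovits, 1996). Restrictions and polynomial approximation were combined for disjunctions by Diakonikolas et al. (2025). Random regions were used for functions of halfspaces by Alman et al. (2026). The new step is a single potential that pays for both operations, at a rate nearly linear in $\tau$, for an arbitrary learner.

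### 1.2. Main result

An *$(m,\tau)$-learner* makes at most $m$ queries of tolerance $\tau$ and has expected error at most $1/4$ on every realizable distribution. Let $\mathcal H^{(k)}$ consist of all functions $\psi(h_1,\dots,h_k)$, with $h_i\in\mathcal H$ and $\psi$ an arbitrary Boolean function. Section 2 specifies the models.

**Theorem 1 (Unsupervised linearization)** *There is an absolute constant $C$ with the following property. Suppose $\mathcal H$ has an $(m,\tau)$-learner, with $m\ge2$ and $0<\tau\le1/4$. For $k\ge1$ and $0<\varepsilon\le1/4$, put*
$$T=Ck^2\tau^{-1}\ln^3\frac1{\tau\varepsilon}.$$

*(a) A randomized procedure makes at most $(mT)^T$ label-free queries of tolerance $2^{-T}$ and returns $\Phi:X\to[0,1]^d$, with $d\le(mT)^T$. For every marginal $D$, every $f\in\mathcal H^{(k)}$, and every valid oracle, with probability at least $1-\varepsilon$ some $v$ satisfies*
$$\|v\|_1\le2^T,\qquad \|f-\langle v,\Phi\rangle\|_{L^2(D)}\le\varepsilon .$$

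*(b) The class $\mathcal H^{(k)}$ is agnostically learnable to expected excess error $\varepsilon$ with at most $(mT)^T$ queries of tolerance $2^{-T}$. Labels enter only through one batch of correlations with the features.*

*If the given learner runs in time $B$, and its queries and output can be evaluated in time $B$, both procedures run in time $\operatorname{poly}(B,(mT)^T)$.*

**Proof sketch** Lemma 4 extracts the one-sided function $W$. Lemma 5 uses it to increase correlation or eliminate one of the $k$ concepts. Iteration gives the weak feature sampler of Proposition 6. Section 5 completes the proof by greedy approximation and regression. ∎

**Theorem 2 (The exponent is necessary)** *There is an absolute $c_0>0$ such that, whenever $0<\tau\le c_0$ and $m\ge\tau^{-1/c_0}$, some class has a deterministic $(m,\tau)$-learner and the following properties under the uniform marginal.*

*(a) Every feature law with expected threshold error at most $1/8$ on each target has dimension at least $m^{c_0/\tau}$.*

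*(b) Every agnostic learner with expected excess error $1/8$, using $m'$ queries of tolerance $\tau'$, has $m'/\tau'^2\ge m^{c_0/\tau}$.*

*The feature law and the agnostic learner may both know the marginal.*

At constant tolerance, the upper bound becomes an equivalence.

**Corollary 3 (Constant tolerance)** *For a sequence of classes $\mathcal H_n$, the following are equivalent.*

1. *$\mathcal H_n$ has a $(\operatorname{poly}(n),\Omega(1))$-learner.*
2. *For every fixed $k,\varepsilon$, polynomially many label-free queries of constant tolerance produce polynomially many features that approximate $\mathcal H_n^{(k)}$ as in Theorem 1(a), with $\|v\|_1=O(1)$.*
3. *For every fixed $k,\varepsilon$, the class $\mathcal H_n^{(k)}$ is agnostically learnable to expected excess error $\varepsilon$ with polynomially many queries of constant tolerance.*

Theorem 1(a) gives $1\Rightarrow2$, and the regression in Section 5 gives $2\Rightarrow3$. Taking $k=1$ and $\varepsilon=1/4$ gives $3\Rightarrow1$.

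## 2. Learning and representation models

Let $X$ be finite and $\mathcal H\subseteq\{-1,+1\}^X$. For a distribution $\mu$, write $\|u\|_\mu^2=\mathbb E_\mu u^2$. For a positive function $w$, let $\mu_w$ be the distribution proportional to $w\mu$.

**Statistical queries.** A query $q:X\times\{-1,+1\}\to[-1,1]$ is answered to within its tolerance of $\mathbb E\,q(x,b)$, where $(x,b)$ is a labeled example (Kearns, 1998). It is *label-free* if it does not depend on $b$. A valid oracle may be adaptive, but cannot see the learner's unrevealed coins. An $(m,\tau)$-learner must succeed for every marginal, every target in $\mathcal H$, and every valid oracle. We clock it so that, on arbitrary answers, it stays within its resource bounds and returns a Boolean predictor.

**Agnostic learning.** The distribution of $(x,b)$ is arbitrary. Expected excess error $\varepsilon$ means expected error at most $\mathrm{opt}+\varepsilon$, where $\mathrm{opt}$ is the least error in the benchmark class.

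**Features.** The threshold error of $\Phi$ on $f$ is $\min_v\Pr_D[\operatorname{sign}\langle v,\Phi\rangle\ne f]$, with $\operatorname{sign}(0)=+1$. It is at most the least squared $L^2(D)$ error. Thus Theorem 2(a) applies to the features of Theorem 1(a) when $\varepsilon\le1/16$.

**Polynomials.** The *size* of a univariate polynomial $p$ is $\max\{1,\deg p,\log_2\|p\|_1\}$, where $\|p\|_1$ is the sum of its absolute coefficients.

For $0<\delta,\eta\le1/2$, some polynomial of degree $O(\delta^{-1}\log(1/\eta))$ maps $[-1,1]$ into itself and is within $\eta$ of $\operatorname{sign}(t)$ when $\delta\le|t|\le1$. This is the standard consequence of Jackson's theorem and amplification (see Diakonikolas et al., 2010). Expanding in Chebyshev polynomials shows that any degree-$j$ polynomial bounded by one on $[-1,1]$ has coefficient sum $2^{O(j)}$.

An affine change of variable now gives the form we use. For $\theta\in[1/2,2]$ and $s\in(0,1]$, there is a polynomial $p:[-1,1]\to[0,1]$ with
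$$p(t)\ge1-\eta\ \ (t\ge\theta),\qquad p(t)\le\eta\ \ (t\le\theta-s),\qquad \operatorname{size}(p)=O\!\left(s^{-1}\log\frac1\eta\right). \tag{1}$$

## 3. One-sided weights from a learner

Fix an $(m,\tau)$-learner as in Theorem 1, and set
$$\gamma=\frac\tau{16},\qquad \rho=\frac{\gamma}{16\ln(16/\gamma)},\qquad \kappa=\frac\rho{16}.$$
For an accuracy parameter $0<\eta\le1/4$, put
$$R_0=\lceil3\gamma^{-2}\ln(1/\eta)\rceil,\qquad R=24R_0,\qquad \Lambda=4R(m+1)+1 .$$

**The procedure.** COLLECT$(\mu)$ runs the learner $R$ times with independent seeds. It answers each query $q$ with a number within $\tau/2$ of $\mathbb E_\mu\bar q$, where
$$\bar q(x)=\tfrac12\big(q(x,+1)+q(x,-1)\big).$$
When a run returns a predictor $g$, the procedure records $b\,g(x)$ as one more query.

Its output is a list $\mathcal L$ containing the constant $1$ and, for every recorded query, the four functions
$$\frac{3\pm q(\cdot,+1)}4,\qquad \frac{3\pm q(\cdot,-1)}4 .$$
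Pad the list to length $\Lambda$ with copies of $1$. All its members take values in $[1/2,1]$. No labels are used.

**Lemma 4 (One-sided weight)** *Fix $\mu$ and $h\in\mathcal H$. With probability at least $1/2$, there are a color $c\in\{-1,+1\}$ and $W\in\operatorname{conv}\mathcal L$ such that*
$$\mu\{x:\ h(x)=c,\ W(x)<\mathbb E_\mu W+\gamma\}\le\eta^2. \tag{2}$$

**Why random labels reveal a weight.** Choose one distribution on each color of $h$. Their equal mixture is realizable, so the learner distinguishes it from random labels with constant probability. Some member of $\mathcal L$ then has a raised mean on one of the two distributions. Exponential weights turn these gains in expectation into an almost pointwise gain on one color. Appendix A gives the proof, including adversarial answers.

## 4. Increasing correlation

The next lemma is the main step. The function $f'$ will be obtained from $f$ by fixing one of its concepts to a constant.

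**Lemma 5 (Advance or descend)** *Suppose $W\in\operatorname{conv}\mathcal L$ satisfies (2). Let $f,f'$ be Boolean functions that agree wherever $h\ne c$. Suppose*
$$\|u\|_\mu=1,\qquad a=\mathbb E_\mu[uf]\ge4\eta/\kappa .$$
*Then there are $w\in\mathcal L$ and a polynomial $p$ such that $u'=u\,p(W)$ has $\|u'\|_{\mu_w}=1$ and one of the following holds.*

- *Advance. For some $g\ge\kappa$, we have $\mathbb E_{\mu_w}[u'f]\ge e^ga$ and $\operatorname{size}(p)=O(g\rho^{-1}\log(1/\eta))$.*
- *Descend. We have $\mathbb E_{\mu_w}[u'f']\ge\kappa a$ and $\operatorname{size}(p)=O(\rho^{-1}\log(1/\eta))$.*

**Proof** Put $\theta=\mathbb E_\mu W+\gamma\in[1/2,2]$ and $Z=\max\{\theta-W,0\}\in[0,1]$.

*Case 1: $\mathbb E_\mu[u^2Z]\le\gamma/8$.* Let $\ell=\lceil\log_2(1/\eta)\rceil$ and $p_0(t)=\sum_{j=0}^{\ell-1}(1-t)^j$. Since $W\in[1/2,1]$,
$$p_0(W)\ge1,\qquad Wp_0(W)=1-(1-W)^\ell\in[1-\eta,1].$$
Set $u_0=u\,p_0(W)$. For $w\in\mathcal L$, define
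$$A_w=\mathbb E_\mu[wu_0f],\qquad V_w=\mathbb E_\mu[wu_0^2],\qquad M_w=\mathbb E_\mu w .$$
Let bars denote averages over the convex combination defining $W$. The pointwise inequality $\theta/W\le1+2Z$ gives
$$\bar A\ge a-\eta\ge(1-\kappa/4)a,\qquad \bar V\le\mathbb E_\mu\frac{u^2}W\le\frac{1+\gamma/4}\theta,\qquad \bar M=\theta-\gamma .$$
Hence $\bar V\bar M\le(1+\gamma/4)(1-\gamma/2)\le e^{-\gamma/4}$.

By Cauchy–Schwarz, the average of $\sqrt{V_wM_w}$ is at most $\sqrt{\bar V\bar M}$. Some $w$ therefore satisfies
$$\frac{\mathbb E_{\mu_w}[u_0f]}{\|u_0\|_{\mu_w}}=\frac{A_w}{\sqrt{V_wM_w}}\ge(1-\kappa/4)e^{\gamma/8}a\ge e^{\gamma/16}a .$$
Also $\|u_0\|_{\mu_w}^2=V_w/M_w\ge1/2$. Thus $p=p_0/\|u_0\|_{\mu_w}$ has size $O(\ell)$. This is an advance with $g=\gamma/16\ge\rho$.

*Case 2: $\mathbb E_\mu[u^2Z]>\gamma/8$.* Here we take $w=1$. Write $r(s)=\mathbb E_\mu[u^2\mathbf 1\{Z\ge s\}]\le1$. Integrating the tail gives
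$$\int_{\gamma/16}^1r(s)\,ds>\frac\gamma{16}=\int_{\gamma/16}^1\frac\rho s\,ds .$$
Choose $s\in[\gamma/16,1]$ with $r=r(s)\ge\rho/s$. In particular, $\rho\le r\le1$. The polynomial $p_0$ supplied by (1) has size $O(r\rho^{-1}\log(1/\eta))$. Split
$$u_1=u\,p_0(W),\qquad u_2=u-u_1 .$$
Where $W\ge\theta$, we have $|u_2|\le\eta|u|$. The remaining points of color $c$ have mass at most $\eta^2$. Cauchy–Schwarz gives
$$|\mathbb E_\mu[u_2(f-f')]|\le2\,\mathbb E_\mu\big[|u_2|\mathbf 1\{h=c\}\big]\le4\eta\le\kappa a. \tag{3}$$

If $\mathbb E_\mu[u_2f']\ge\kappa a$, then $\eta\le\|u_2\|_\mu\le1$. Taking $p=(1-p_0)/\|u_2\|_\mu$ gives a descent.

Otherwise (3) gives
$$\mathbb E_\mu[u_1f]\ge(1-2\kappa)a\ge(1-r/8)a\ge e^{-r/4}a .$$
On $\{Z\ge s\}$ we have $p_0(W)\le\eta$. Therefore
$$\|u_1\|_\mu^2\le1-r(1-\eta^2)\le e^{-3r/4},$$
while $\|u_1\|_\mu\ge a/2\ge\eta$. Taking $p=p_0/\|u_1\|_\mu$ gives an advance with $g=r/8\ge\kappa$. In either outcome, normalization adds $O(\log(1/\eta))$ to the size. ∎

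### 4.1. Sampling a feature

The choices in Lemma 5 depend on the target, but they can be guessed. For $0<\alpha\le1/4$, set
$$\eta=\frac{\alpha\kappa^{k+1}}4,\qquad L=\log_2\frac1\eta,\qquad S=k+\lfloor L/\kappa\rfloor,\qquad \Gamma=\lceil C_1L^2/\rho\rceil,$$
where $C_1$ is a sufficiently large absolute constant. Then $\Gamma=O(k^2\tau^{-1}\ln^3(1/(\tau\alpha)))$.

**The algorithm.** SAMPLE starts with $\omega=1$ and performs $S$ stages. In each stage it runs COLLECT$(D_\omega)$, chooses $w$ uniformly from the returned list, and replaces $\omega$ by $\omega w$. Finally, it draws $\Gamma$ functions independently and uniformly from the concatenation of all the lists. It returns their product $\varphi:X\to[0,1]$.

Always $\omega\ge2^{-S}$. Hence $\mathbb E_{D_\omega}\bar q=\mathbb E_D[\omega\bar q]/\mathbb E_D\omega$ can be estimated within $\tau/2$ by two label-free queries of tolerance $\tau2^{-S}/8$. In total, SAMPLE makes $(m\Gamma)^{O(1)}$ queries of tolerance $2^{-O(\Gamma)}$.

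**Proposition 6 (Weak features)** *Let $f\in\mathcal H^{(k)}$, $\|u\|_D=1$, and $\mathbb E_D[uf]\ge\alpha$. Against every valid oracle,*
$$\Pr\big[\,|\mathbb E_D[u\varphi]|\ge2^{-\Gamma}\,\big]\ge\pi:=(2\Lambda)^{-S}(S\Lambda)^{-\Gamma}=(m\Gamma)^{-O(\Gamma)} .$$

**Proof** Alongside the algorithm, maintain a target depending on $j$ concepts and a test function of unit norm under $D_\omega$. Begin with $f$, $j=k$, and $u$.

While $j\ge1$, apply Lemma 4 to $h_j$ and the current stage. If it succeeds, let $f'$ be the current target with $h_j$ fixed to $-c$, and apply Lemma 5. Call the stage *successful* if the algorithm also chooses the weight $w$ supplied by that lemma. Conditional on the past, this has probability at least $1/(2\Lambda)$. After a successful stage, update the test function. After a descent, also replace the target by $f'$ and decrease $j$.

Consider a sequence of successful stages. The correlation stays at least $\alpha\kappa^k=4\eta/\kappa$, so Lemma 5 continues to apply. It never exceeds one, so the advances satisfy
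$$\sum g\le\ln\frac1{\alpha\kappa^k}\le L .$$
There are at most $L/\kappa$ advances. Thus $j$ reaches zero within $S$ stages. The sizes of all the polynomials sum to
$$\sigma=O\big(\rho^{-1}L(L+k)\big)=O(L^2/\rho),$$
because $k\le L$. Choose $C_1$ so that $\sigma+S+L\le\Gamma$.

When $j=0$, the target is constant. Let $P$ be the product of the multipliers $p(W)$, and let $\omega$ be the weight at that moment. Then
$$|\mathbb E_D[uP\omega]|\ge\alpha\kappa^k\,\mathbb E_D\omega\ge2^{-L-S}.$$
Each $W$ is a convex combination of list members. Expanding $P\omega$ therefore gives monomials of degree at most $\sigma+S$ in those members, with absolute coefficient sum at most $2^\sigma$. One monomial has absolute correlation at least $2^{-\Gamma}$ with $u$.

Pad this monomial to $\Gamma$ factors with the constant $1$. The final draw selects it with probability at least $(S\Lambda)^{-\Gamma}$. ∎

## 5. Features and agnostic learning

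We now prove Theorem 1. The first part uses relaxed greedy approximation (Jones, 1992). The second is a variant of $L^1$ regression (Kalai et al., 2008), with a loss that is linear in the label.

**Proof of Theorem 1(a)** Take $\alpha=\varepsilon$ and $J=\lceil4^\Gamma/\varepsilon^2\rceil$. Run SAMPLE in $J$ batches of $\lceil\pi^{-1}\ln(J/\varepsilon)\rceil$ calls, with fresh coins for every call. Let $\Phi$ list all outputs.

Fix $D$ and $f$. For the analysis only, construct an approximant $F$, starting from zero and maintaining
$$\|f-F\|_D\le1,\qquad \mathbb E_D[F(f-F)]\ge0. \tag{4}$$
Suppose $\|f-F\|_D>\varepsilon$ before a batch. Then $u=(f-F)/\|f-F\|_D$ satisfies $\mathbb E_D[uf]\ge\varepsilon$, by (4). Proposition 6 applies conditionally to each call. Except with probability $\varepsilon/J$, the batch contains a feature $\varphi$ for which
$$\beta=\mathbb E_D[(f-F)\varphi]\quad\text{satisfies}\quad\varepsilon2^{-\Gamma}\le|\beta|\le1 .$$

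Adding $\beta\varphi$ to $F$ reduces the squared distance by at least $\beta^2\ge1/J$. Then multiply the result by the scalar in $[0,1]$ that minimizes its distance to $f$. This cannot increase the distance, and first-order optimality restores (4).

With probability at least $1-\varepsilon$, the distance falls to at most $\varepsilon$ within $J$ batches. The coefficient sum is at most $J$. Both $J$ and the inverse tolerance are $2^{O(\Gamma)}$. The numbers of features and queries are $(m\Gamma)^{O(\Gamma)}$. ∎

**Proof of Theorem 1(b)** Construct $\Phi$ for the unknown marginal. For $F=\langle v,\Phi\rangle$ and $\|v\|_1\le J$, consider the convex loss
$$\mathcal R(F)=\mathbb E\max\{1,|F(x)|\}-\mathbb E[bF(x)].$$
On Boolean functions it equals twice the classification error. It is also $2$-Lipschitz in $L^1(D)$. Apply part (a) to a best member of $\mathcal H^{(k)}$. With probability at least $1-\varepsilon$, the minimum loss is at most $2\,\mathrm{opt}+2\varepsilon$.

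Query each correlation $\mathbb E[b\Phi_i(x)]$ once. A subgradient of the first term has coordinates $\mathbb E[\mathbf 1\{|F|>1\}\operatorname{sign}(F)\Phi_i]$, which are label-free queries. At tolerance $\varepsilon/J$, we obtain subgradients of $\mathcal R$ with coordinate error at most $2\varepsilon/J$.

Run exponentiated gradient on the $\ell_1$ ball of radius $J$, as in the SQ optimization methods of Feldman et al. (2021). After $I$ steps, its average regret is $O(J\sqrt{\log(2d)/I})$. The subgradient errors add at most $4\varepsilon$. Thus $I=O(J^2\varepsilon^{-2}\log(2d))$ steps give an average iterate $F$ within $O(\varepsilon)$ of the minimum.

Return $\operatorname{sign}(F-\vartheta)$, with $\vartheta$ uniform in $[-1,1]$. On any example $(x,b)$, its error probability is at most
$$\tfrac12\big(\max\{1,|F(x)|\}-bF(x)\big).$$
Its expected error is therefore $\mathrm{opt}+O(\varepsilon)$. Rescale $\varepsilon$ and enlarge $C$.

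Each feature is a product of $\Gamma$ rescaled queries or outputs of the given learner. All other operations are elementary numerical steps, with rounding absorbed into the tolerances. This gives the running-time bound. ∎

For example, Mausberg's incidence classes on $2^n$ points have $(O(n),\Omega(1))$-learners and need $2^{\Omega(n)}$ features chosen in advance. At fixed accuracy, polynomially many label-free queries give polynomially many features for these classes and for their pairwise intersections. Both are agnostically learnable with polynomially many queries of constant tolerance.

## 6. Optimality of the exponent

To prove Theorem 2, start with a random sign matrix. Draw $m^{\Omega(1)}$ subsets of its columns, each of density $\Theta(\tau)$. Assign $\Theta(1/\tau)$ of these subsets to each row, and make the row positive on their union. At most a sixteenth of each row changes. The matrix therefore remains hard to approximate and hard to learn agnostically.

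**Why the altered class is learnable.** Negative examples avoid every subset assigned to the target. The learner queries the negative mass of each subset. If few subsets are nearly empty, they identify a short list of rows. If many are nearly empty, almost all negative mass lies on a short list of points. Either list can be handled at tolerance $\tau$. This works for $m^{\Omega(1/\tau)}$ rows and columns. Appendix B gives the proof.

## 7. Discussion

For features fixed in advance, the worst-case dimension is exponential in the number of queries. Once the features may use unlabeled statistics, it is $m^{\widetilde\Theta(1/\tau)}$ at fixed small error, in the parameter range of Theorem 2. The same expression gives the worst-case cost of making an SQ learner agnostic.

We have not shown that the logarithmic factors or the dependence on $k$ are necessary. The representation is approximate. At inverse-polynomial tolerance it can be exponentially large, as Theorem 2 requires. In particular, the theorem gives no new running-time bound for unrestricted halfspaces.

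## Appendix A. Proof of the one-sided weight lemma

If one color has $\mu$-mass zero, use that color and $W=1$. Assume from now on that both have positive mass.

### A.1. One run

Condition on the history before a run. Fix distributions $P_+,P_-$ supported on the respective colors of $h$, and let $D'=(P_++P_-)/2$. For a query $q$, put
$$\Delta(q)=\mathbb E_{D'}q(x,h(x))-\mathbb E_\mu\bar q=\frac12\sum_{c=\pm1}\big(\mathbb E_{P_c}q(\cdot,c)-\mathbb E_\mu q(\cdot,c)\big).$$

Define an oracle for $(D',h)$ that copies the simulated answers until the first query with $|\Delta(q)|>\tau/2$. From that query onward, it answers exactly. This oracle is valid. By Markov's inequality, the learner's error against it is at most $3/8$ with probability at least $1/3$.

On this event there are two possibilities. If the oracle switched, the simulated run asked the same distinguishing query. Otherwise the runs coincide, and the recorded output has $\Delta(b\,g(x))\ge1/4>\tau/2$.

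In either case, one of the two summands for a recorded query exceeds $\tau/2$ in absolute value. Thus, with probability at least $1/3$, the run supplies a color $c$ and a list member $w$ with
$$\mathbb E_{P_c}w-\mathbb E_\mu w>\tau/8=2\gamma. \tag{5}$$

### A.2. Combining the runs

We use the exponential potential of Freund and Schapire (1997). Start with $U_+=U_-=0$. Before each run, take
$$P_c\propto\mu\,\mathbf 1\{h=c\}\,e^{-\gamma U_c},\qquad \Psi_c=\mathbb E_\mu\big[\mathbf 1\{h=c\}e^{-\gamma U_c}\big].$$
These distributions occur only in the analysis.

Whenever the run supplies (5), select one such pair $(c,w)$ and add $z=w-\mathbb E_\mu w$ to $U_c$. Since $|z|\le1/2$, we have $e^{-\gamma z}\le1-\gamma z+\gamma^2/4$. The update multiplies $\Psi_c$ by at most $e^{-7\gamma^2/4}$.

The number of updates stochastically dominates $\operatorname{Bin}(24R_0,1/3)$. By Chebyshev's inequality, it is at least $2R_0$ with probability at least $1/2$. Some color $c$ then receives $R_0$ updates.

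Let $W$ be the average of its first $R_0$ selected weights. At that moment $U_c=R_0(W-\mathbb E_\mu W)$, and
$$\mu\{h=c,\ U_c<\gamma R_0\}\le e^{\gamma^2R_0}\Psi_c\le e^{-3\gamma^2R_0/4}\le\eta^2 .$$
This proves Lemma 4.

## Appendix B. Proof of the lower bound

### B.1. The class

Let $t=\lfloor1/(8000\tau)\rfloor$, and let $M$ be the largest power of $16$ with $M^2\le m$. Put
$$N=M^{t/4},\qquad p=\frac1{32t},\qquad s=\left\lceil\frac{32\ln N}p\right\rceil,\qquad s'=\left\lceil\frac{32\ln M}p\right\rceil .$$
For sufficiently small $c_0$, we have $t\ge8$, and $M$ exceeds any prescribed constant multiple of $t^6$. In particular, $s\le\sqrt M$ and $N=m^{\Omega(1/\tau)}$.

Take $X=[N]$. Independently choose the following objects.

- Sets $S_1,\dots,S_M\subseteq X$, each including each point independently with probability $p$.
- For each $i\in[N]$, a set $I_i\subseteq[M]$ obtained from $t$ independent uniform draws.
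- An $N\times N$ matrix $G$ of independent fair signs.

With positive probability, all five properties below hold.

1. *Every $S_j$ has size at most $2pN$.* The failure probability is at most $Me^{-pN/3}$.
2. *Every set of $s$ indices contains fewer than $s$ of the sets $I_i$.* The failure probability is at most $M^s(NM^{-t/2})^s\le M^{-s}$.
3. *For every set $V$ of $s$ indices, fewer than $s'$ points belong to fewer than $ps/2$ of the sets $S_j$, $j\in V$.* A Chernoff bound gives failure probability at most $M^sN^{s'}e^{-pss'/8}\le e^{-pss'/16}$.
4. *The operator norm satisfies $\|G\|^2\le AN$, for an absolute constant $A$.* This standard bound fails with probability $e^{-\Omega(N)}$.
5. *Every real matrix with no zero entries that agrees in sign with $G$ on at least $3N^2/4$ entries has rank $\Omega(N)$.* This consequence of Warren's theorem fails with probability $2^{-\Omega(N^2)}$. It is Lemma 15 of Mausberg (2026), with the full mask and error $1/4$.

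Fix such a choice. Define $h_i(x)=+1$ on $\bigcup_{j\in I_i}S_j$, and $h_i(x)=G_{ix}$ elsewhere. By property 1, $h_i$ differs from row $i$ of $G$ on at most $N/16$ points.

### B.2. The realizable learner

For each $j$, query $\nu_j=\Pr[x\in S_j,\ b=-1]$. Let $U$ contain the indices whose answers are at most $\tau$. The target's index set lies in $U$, and $\nu_j\le2\tau$ for every $j\in U$.

If $|U|<s$, property 2 leaves fewer than $s$ candidate rows. Query their errors and return a row with the smallest answer. Its error is at most $2\tau$.

Otherwise fix $V\subseteq U$ of size $s$. Let $Y$ be the set of exceptional points in property 3. Every point outside $Y$ lies in at least $ps/2$ of the sets indexed by $V$. Hence
$$\Pr[x\notin Y,\ b=-1]\le\frac{2\tau s}{ps/2}=128t\tau .$$
Predict $+1$ outside $Y$.

Partition $Y$ into at most $712t$ groups of at most $\log_2M$ points. For each labeling of each group, query its error mass on that group. Choose a labeling with the smallest answer. The correct labeling has error zero, so each group contributes at most $2\tau$.

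The total error is at most $1552t\tau\le1/4$. The number of queries is at most $M+\max\{s,712tM\}\le M^2\le m$.

### B.3. Dimension

Suppose a law on $d$-dimensional maps has expected threshold error at most $1/8$ on each $h_i$. Some single map then has average error at most $1/8$ over the rows. Its best predictors disagree with $G$ on at most $3N^2/16$ entries.

Adding a small positive constant to all scores makes them nonzero without changing any prediction. The resulting score matrix has rank at most $d+1$. Property 5 gives $d=\Omega(N)$.

### B.4. Agnostic learning

We use the correlation argument of Blum et al. (1994). Let $x$ be uniform and $b=G_{ix}$. Then $\mathrm{opt}\le1/16$. A learner with expected excess error $1/8$ must have expected correlation at least $5/8$ with these labels.

For every $g:X\to[-1,1]$, property 4 gives
$$\sum_i\big(\mathbb E_x[G_{ix}g(x)]\big)^2\le A .$$
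Fix the learner's seed and answer each query $q$ by $\mathbb E\bar q$. Apply the inequality to $(q(\cdot,+1)-q(\cdot,-1))/2$. Each answer is invalid for at most $A/\tau'^2$ rows. The final predictor has correlation above $1/4$ with at most $16A$ rows.

For each row, use the oracle that gives this reference answer whenever it is valid and the exact answer otherwise. Averaging over rows and seeds yields
$$\frac58\le\frac14+\frac{A(m'/\tau'^2+16)}N .$$
Thus $m'/\tau'^2=\Omega(N)$. Decreasing $c_0$ if necessary proves both parts of Theorem 2.

## References

- J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
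- Z. Chen, Y. Liang, and X. Wang. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136, 2026.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. COLT, 2025.
- V. Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *Math. Oper. Res.*, 2021.
- V. Feldman, P. Kamath, and N. Srebro. Invited open problem: Is the power of deep learning over linear models inherently distribution dependent? COLT, 2026.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 1997.
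- H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. RANDOM, 2022.
- M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. COLT, 2022.
- L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 1992.
- A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1996.
- S. Mausberg. Distribution-independent SQ learning does not imply low dimension complexity. 2026.
- S. Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
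- S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.
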